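\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\La}{\mathcal L}

\begin{document}
\title{On Activity Identification of $L_1$ over $L_2$ Minimization:\\ A Proof in One Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tao, Zhang and Xia showed that ADMM$_p$ and ADMM$_p^+$, applied to $L_1/L_2$ minimization, find the support of a non-degenerate limit in finitely many iterations. Their proof verifies partial smoothness, proves a quotient rule for prox-regularity, and extends the Hare--Lewis identification theorem.

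In this paper, we first replace these three steps by a passage to the limit in one partial derivative. Second, we show that this argument does not need the iterates to converge. Third, we deduce convergence from the same partial derivatives and the smooth {\L}ojasiewicz inequality, for least squares and for all analytic or semialgebraic data terms. An example shows that a Lipschitz gradient alone does not give convergence.
\end{abstract}

\begin{IEEEkeywords}
Sparse recovery, active set, finite identification, ADMM, non-degeneracy
\end{IEEEkeywords}

\section{Introduction}

In sparse recovery, most of the difficulty lies in locating the nonzero entries of a signal. Once they are known, a small smooth problem remains. A widely used scale-invariant measure of sparsity is
\[
h(x)=\|x\|_1/\|x\|\quad(x\ne0),\qquad h(0)=1,
\]
where $\|\cdot\|$ is the Euclidean norm. It leads to the model
\begin{equation}\label{model}
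\min_{x\in\R^n}\ F(x):=\gamma h(x)+\Phi(x)+\iota_\X(x).
\end{equation}
Here $\gamma>0$, the set $\X$ is $\R^n$ or $\R^n_+$, $\iota_\X$ is its indicator function, and $\Phi:\R^n\to\R$ has an $L$-Lipschitz gradient. The basic example is $\Phi(x)=\frac12\|Ax-b\|^2$.

For this example, Tao \cite{Tao} and Tao and Zhang \cite{TZ} introduced the splitting methods ADMM$_p$ ($\X=\R^n$) and ADMM$_p^+$ ($\X=\R^n_+$) and proved their convergence. The main theorem of Tao, Zhang and Xia \cite[Theorem 4]{TZX} states that the iterates converge, and that they eventually have the support of their limit $x^\infty$ if $0\in\ri\partial F(x^\infty)$. It is the basis of the two-phase Newton acceleration in \cite{TZX}.

\subsection{Motivation}

The proof in \cite{TZX} uses Lewis's theory of partial smoothness \cite{Lewis}. Besides quoting convergence and estimating a subgradient at each iterate, it has three steps:
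\begin{enumerate}
\item $F$ is partly smooth \cite[Proposition 1]{TZX}.
\item $F$ is prox-regular, by a quotient rule \cite[Lemma 1]{TZX}.
\item The identification theorem of Hare and Lewis \cite[Theorem 5.3]{HL} holds for $\mathcal C^1$ manifolds \cite[Theorem 3]{TZX}.
\end{enumerate}
General identification theory is also developed in \cite{DL,QL}. Wu, Lee and Xie \cite[Lemma 3.5]{WLX} recently gave a short proof of identification for $\mathcal C^1$ manifolds. Using it for step 3 gives the simplest earlier proof of the ADMM theorem that we know. That proof still needs steps 1 and 2.

For the $L_1$ penalty, by contrast, identification can be checked one coordinate at a time, as in Hale, Yin and Zhang \cite{HYZ}. Nutini, Schmidt and Hare \cite{NSH} treat separable convex penalties in this way, and Yu and Huang \cite{YH} use coordinatewise optimality conditions for an $L_{1/2}/L_2$ model. The function $h$ is neither convex nor separable. We ask whether the coordinate argument can nevertheless replace all three steps, and we show that it can.

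\subsection{This paper}

If $x\in\X$ and $x_i\ne0$, then $F$ has the ordinary partial derivative
\begin{equation}\label{partial}
D_iF(x)=\frac{\gamma\sign(x_i)}{\|x\|}-\frac{\gamma\|x\|_1}{\|x\|^3}\,x_i+\nabla_i\Phi(x).
\end{equation}
ADMM drives these derivatives to zero. Suppose that a coordinate tends to zero but is nonzero infinitely often. The middle term of \eqref{partial} then vanishes in the limit, and we get
\[
\pm\gamma/\|x^\infty\|+\nabla_i\Phi(x^\infty)=0 .
\]
Non-degeneracy forbids this equality. This is the whole identification argument.

The same derivatives give convergence. There are finitely many sign patterns, and on each of them the numbers \eqref{partial} form the gradient of a smooth function. The smooth {\L}ojasiewicz inequality therefore suffices. Subdifferentials enter the proof only once, to translate the hypothesis $0\in\ri\partial F(x^\infty)$.

The remaining ingredients are known, and we include their proofs. The descent estimate is the usual one for nonconvex ADMM \cite{LP}. The exclusion of a zero limit is from \cite{Tao,TZ}. The final summation is that of Attouch and Bolte \cite{AB}.

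\subsection{Contribution}

\begin{enumerate}
\item {\bf Identification by elementary calculus.} We prove the identification assertion of \cite[Theorem 4]{TZX} for both choices of $\X$ and every $\Phi$ with a Lipschitz gradient. We use no partial smoothness, prox-regularity or general identification theorem.
\item {\bf Identification without convergence.} It is enough that the accumulation points be non-degenerate.
\item {\bf The convergence assertion.} In \cite{TZX}, convergence for general $\Phi$ is stated without proof, by analogy with least squares. We prove it for analytic or semialgebraic $\Phi$, and show that it is false for arbitrary $\Phi$.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:pre} fixes notation and makes non-degeneracy explicit. Section~\ref{sec:res} gives the identification criterion. Section~\ref{sec:id} applies it to ADMM, and Section~\ref{sec:con} concludes. The complete proof of the main theorem is in Appendices~\ref{appA}--\ref{appC}. Appendices~\ref{appD} and~\ref{appE} contain two complements that the proof does not use.

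\section{Preliminary}\label{sec:pre}

We write $\supp x=\{i:x_i\ne0\}$ and set $\sign(0)=0$. The active manifold of $\bar x$ is $\M_{\bar x}=\{x:\supp x=\supp\bar x\}$. The set $S$ of admissible signs and the polar cone $\X^o$ are
\[
S=\{-1,1\},\ \ \X^o=\{0\}\quad\text{if }\X=\R^n;\qquad
S=\{1\},\ \ \X^o=-\R^n_+\quad\text{if }\X=\R^n_+ .
\]

As in \cite{RW}, $v\in\hat\partial f(x)$ means that $f(x')\ge f(x)+\langle v,x'-x\rangle+o(\|x'-x\|)$. The limiting subdifferential $\partial f(x)$ consists of the limits of vectors $v^k\in\hat\partial f(x^k)$ with $(x^k,f(x^k))\to(x,f(x))$. We call $\bar x$ \emph{non-degenerate} if $0\in\ri\partial F(\bar x)$, where $\ri$ denotes the relative interior.

For convergence only, we use the \emph{{\L}ojasiewicz inequality}. Near a point $\bar u$ of a Euclidean space, let $g$ be real analytic \cite{Loj}, or continuously differentiable and semialgebraic \cite{BDL}. Then there are $\theta\in[\frac12,1)$ and $C>0$ such that
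\begin{equation}\label{loj}
|g(u)-g(\bar u)|^\theta\le C\|\nabla g(u)\|\quad\text{for all $u$ near $\bar u$.}
\end{equation}

The following consequence of non-degeneracy is also noted after Theorem 4 in \cite{TZX}.

\begin{lemma}\label{lem:nd}
If $\bar x\in\X\setminus\{0\}$ is non-degenerate, then $\gamma s/\|\bar x\|+\nabla_i\Phi(\bar x)\ne0$ for all $i\notin\supp\bar x$ and $s\in S$.
\end{lemma}
\begin{proof}See Appendix~\ref{appA}.\end{proof}

\section{Residual on the support}\label{sec:res}

For $x\in\X$, collect the derivatives \eqref{partial} into
\[
R(x)=\Big(\sum_{i\in\supp x}D_iF(x)^2\Big)^{1/2}.
\]
For least squares, this is the quantity KKT$_R$ reported in the experiments of \cite{TZX}. It ignores the zero coordinates of $x$, but it still detects the active manifold.

\begin{proposition}\label{prop:id}
Let $\bar x\in\X\setminus\{0\}$ be non-degenerate. If $x^k\in\X$, $x^k\to\bar x$ and $R(x^k)\to0$, then $x^k\in\M_{\bar x}$ for all large $k$.
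\end{proposition}
\begin{proof}See Appendix~\ref{appA}.\end{proof}

\section{Activity identification}\label{sec:id}

Define the augmented Lagrangian
\[
\La(x,y,z)=\gamma h(x)+\Phi(y)+\langle z,x-y\rangle+\tfrac\beta2\|x-y\|^2 .
\]
From any $(y^0,z^0)$, ADMM$_p$ and ADMM$_p^+$ generate $w^k=(x^k,y^k,z^k)$ by
\begin{subequations}\label{admm}
\begin{align}
x^{k+1}&\in\argmin_{x\in\X}\La(x,y^k,z^k),\label{xs}\\
y^{k+1}&=\argmin_{y}\La(x^{k+1},y,z^k),\label{ys}\\
z^{k+1}&=z^k+\beta(x^{k+1}-y^{k+1}).\label{zs}
\end{align}
\end{subequations}
The standing assumptions of \cite[Theorem 4]{TZX} are
\begin{equation}\label{ass}
\beta>2L,\qquad \{x^k\}\text{ is bounded},\qquad -\nabla\Phi(0)\notin\X^o .
\end{equation}
The last one is written there in its least-squares form, $A^\top b\notin\X^o$. Put
\[
\delta_k=\|y^k-y^{k-1}\|,\qquad E_k=\La(w^k).
\]

\begin{lemma}\label{lem:admm}
Assume \eqref{ass}. For $k\ge2$,
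\begin{gather}
z^k=\nabla\Phi(y^k),\qquad \|x^k-y^k\|\le\delta_k/2,\qquad R(x^k)\le2\beta\delta_k,\label{est1}\\
0\le E_k-F(x^k)\le\beta\delta_k^2,\qquad E_k-E_{k+1}\ge\tfrac14(\beta-2L)\,\delta_{k+1}^2.\label{est2}
\end{gather}
Moreover, $\delta_k\to0$, $x^{k+1}-x^k\to0$, and $0$ is not an accumulation point of $\{x^k\}$.
\end{lemma}
\begin{proof}See Appendix~\ref{appB}.\end{proof}

\subsection{Finite Identification of ADMM$_p$ and ADMM$_p^+$}

\begin{theorem}\label{main}
Let $\{w^k\}$ satisfy \eqref{admm} and \eqref{ass}.
\begin{itemize}
\item[(i)] If $x^k\to x^\infty$ and $0\in\ri\partial F(x^\infty)$, then $x^k\in\M_{x^\infty}$ for all large $k$.
\item[(ii)] More generally, if all accumulation points of $\{x^k\}$ are non-degenerate, then they have a common support, and $x^k$ has this support for all large $k$.
\item[(iii)] If $\Phi$ is real analytic or semialgebraic, in particular if $\Phi(x)=\frac12\|Ax-b\|^2$, then $\{w^k\}$ converges. Non-degeneracy is not needed for this.
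\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{appC}.\end{proof}

\begin{remark}
Parts (i) and (iii) are the two assertions of \cite[Theorem 4]{TZX}. The condition on $\nabla\Phi(0)$ serves only to keep the iterates away from the origin. It can be dropped from (i) whenever $x^\infty\ne0$.
\end{remark}

\subsection{Scope of the Convergence Guarantee}

Part (iii) places a condition on $\Phi$ that is not written in \cite{TZX}. Some such condition is necessary. The example below adapts to \eqref{admm} the familiar spiral examples for gradient descent; see \cite{AMA}.

\begin{proposition}\label{prop:ex}
For $\X=\R^2$ and $\beta=1$, there are $\gamma>0$, a function $\Phi$ with a Lipschitz gradient, and a sequence satisfying \eqref{admm} and \eqref{ass} for which $\{x^k\}$ does not converge.
\end{proposition}
\begin{proof}See Appendix~\ref{appD}.\end{proof}

\subsection{General Partly Smooth Functions}

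Theorem~\ref{main} bypasses the auxiliary result \cite[Theorem 3]{TZX}. We record a proof of that result too, since it is of independent interest. The argument is that of Wu, Lee and Xie \cite[Lemma 3.5]{WLX}. We use a nearest point in place of their local graph representation, so $\M$ need not be a manifold. Below, $df$ is the subderivative and $N_\M=\partial\iota_\M$. For a $\mathcal C^1$ manifold, $N_\M$ is the normal space \cite[Example 6.8]{RW}.

\begin{proposition}\label{prop:gen}
Let $\M$ be locally closed at $\bar x\in\M$. Let $f$ be finite and regular at $\bar x$, with $0\in\ri\partial f(\bar x)$. Assume that:
\begin{itemize}
\item[(a)] whenever $p^k\to\bar x$ in $\M$, we have $f(p^k)\to f(\bar x)$, and each $\xi\in\partial f(\bar x)$ is a limit of vectors $\xi^k\in\partial f(p^k)$;
\item[(b)] $df(\bar x)(-u)>-df(\bar x)(u)$ for all nonzero $u\in N_\M(\bar x)$;
\item[(c)] for some $\rho>0$, we have $f(x')\ge f(x)+\langle v,x'-x\rangle-\frac\rho2\|x'-x\|^2$ whenever $v\in\partial f(x)$ and $(x',x,f(x),v)$ is near $(\bar x,\bar x,f(\bar x),0)$.
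\end{itemize}
Let $x^k\to\bar x$ and $f(x^k)\to f(\bar x)$. Then $x^k\in\M$ for all large $k$ if and only if $\dist(0,\partial f(x^k))\to0$.
\end{proposition}
\begin{proof}See Appendix~\ref{appE}.\end{proof}

By definition, partial smoothness gives regularity, (a) and (b), and prox-regularity gives (c).

\section{Conclusion}\label{sec:con}

Finite identification for ADMM$_p$ and ADMM$_p^+$ follows from differentiating the objective in its nonzero coordinates. The denominator of $L_1/L_2$ causes no difficulty, because its contribution to the $i$th derivative is proportional to $x_i$. For analytic or semialgebraic data terms, the same derivatives also yield convergence.

\appendices

\section{Proofs of Lemma \ref{lem:nd} and Proposition \ref{prop:id}}\label{appA}

\begin{proof}[Proof of Lemma \ref{lem:nd}]
Fix $x\in\X\setminus\{0\}$. Since $(\|x'\|_1-\|x\|_1)(1/\|x'\|-1/\|x\|)=O(\|x'-x\|^2)$,
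\[
h(x')=\frac{\|x'\|_1}{\|x\|}+\|x\|_1\Big(\frac1{\|x'\|}-\frac1{\|x\|}\Big)+O(\|x'-x\|^2).
\]
Let $P=\|\cdot\|_1+\iota_\X$, which is convex. Up to a second-order error, $F$ is thus $\gamma P/\|x\|$ plus a smooth function. Hence
\[
\hat\partial F(x)=\frac{\gamma}{\|x\|}\,\partial P(x)-\frac{\gamma\|x\|_1}{\|x\|^3}\,x+\nabla\Phi(x).
\]
The graph of $\partial P$ is closed, so the same formula gives $\partial F(x)$.

In particular, $\partial F(\bar x)$ is a product of intervals. If $\bar x_i=0$, its $i$th factor is $\nabla_i\Phi(\bar x)+\gamma J/\|\bar x\|$, where $J=[-1,1]$ for $\X=\R^n$ and $J=(-\infty,1]$ for $\X=\R^n_+$. By non-degeneracy, $0$ is not an endpoint of this factor. The endpoints of $J$ are the elements of $S$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:id}]
If $\bar x_i\ne0$, then $x^k_i\ne0$ for all large $k$. Suppose that $\bar x_i=0$ but $x_i^k\ne0$ infinitely often. Along a subsequence, $x_i^k$ has a fixed sign $s\in S$. Since $|D_iF(x^k)|\le R(x^k)\to0$, the limit in \eqref{partial} gives $\gamma s/\|\bar x\|+\nabla_i\Phi(\bar x)=0$. This contradicts Lemma~\ref{lem:nd}.
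\end{proof}

\section{Proof of Lemma \ref{lem:admm}}\label{appB}

\begin{proof}
\emph{Residual.} Optimality in \eqref{ys}, together with \eqref{zs}, gives $z^k=\nabla\Phi(y^k)$ for $k\ge1$. Hence, for $k\ge2$,
\[
\|x^k-y^k\|=\|z^k-z^{k-1}\|/\beta\le L\delta_k/\beta\le\delta_k/2 .
\]
If $x^k_i\ne0$, this coordinate can be moved in both directions within $\X$. So the $i$th partial derivative of $\La(\cdot,y^{k-1},z^{k-1})$ vanishes at $x^k$. By \eqref{zs}, this reads
\[
D_iF(x^k)=\nabla_i\Phi(x^k)-\nabla_i\Phi(y^k)-\beta(y_i^k-y_i^{k-1}).
\]
Thus $R(x^k)\le(L/2+\beta)\delta_k$, which proves \eqref{est1}.

\emph{Descent.} We have
\[
E_k-F(x^k)=\tfrac\beta2\|x^k-y^k\|^2-\big[\Phi(x^k)-\Phi(y^k)-\langle\nabla\Phi(y^k),x^k-y^k\rangle\big].
\]
The bracket is at most $\frac L2\|x^k-y^k\|^2$ in absolute value, which gives the first part of \eqref{est2}.

Step \eqref{xs} does not increase $\La$. Step \eqref{ys} minimizes a $(\beta-L)$-strongly convex function, so it lowers $\La$ by at least $\frac{\beta-L}2\delta_{k+1}^2$. Step \eqref{zs} raises $\La$ by $\beta\|x^{k+1}-y^{k+1}\|^2\le\frac\beta4\delta_{k+1}^2$. This gives the second part of \eqref{est2}.

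Since $E_k\ge\Phi(x^k)$ and $\{x^k\}$ is bounded, $E_k$ is bounded below. Therefore $\delta_k\to0$, and $x^{k+1}-x^k\to0$ by \eqref{est1}.

\emph{The origin.} Suppose that $x^k\to0$ along a subsequence. Along it, $x^{k+1}\to0$ and
\[
q^k:=y^k-z^k/\beta\ \to\ q:=-\nabla\Phi(0)/\beta\notin\X^o .
\]
Choose $i$ with $\sign(q_i)\in S$. Let $p\in\X$ have $i$th entry $q_i$ and all other entries zero. The point $x^{k+1}$ minimizes $\gamma h+\frac\beta2\|\cdot-q^k\|^2$ over $\X$, and $h(p)=1\le h(x^{k+1})$. Hence $\|x^{k+1}-q^k\|\le\|p-q^k\|$. In the limit, $\|q\|^2\le\|q\|^2-q_i^2$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{appC}

\begin{proof}
By Lemma~\ref{lem:admm}, $R(x^k)\to0$ and every accumulation point of $\{x^k\}$ lies in $\X\setminus\{0\}$.

(i) Apply Proposition~\ref{prop:id}.

(ii) Suppose that $\supp x^k\ne\supp x^{k+1}$ for infinitely many $k$. Along a subsequence of these $k$, both $x^k$ and $x^{k+1}$ tend to one point $\bar x$. By Proposition~\ref{prop:id}, both eventually have the support of $\bar x$, a contradiction. So $\supp x^k$ is eventually constant. By Proposition~\ref{prop:id} again, every accumulation point has this support.

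(iii) By \eqref{est2}, $E_k$ decreases to a limit $E$, and $F(x^k)\to E$. Put $e_k=E_k-E$. For a nonzero sign pattern $\sigma\in\{-1,0,1\}^n$, let $V_\sigma=\{x:\supp x\subseteq\supp\sigma\}$ and
\[
F_\sigma(x)=\gamma\langle\sigma,x\rangle/\|x\|+\Phi(x),\qquad x\in V_\sigma\setminus\{0\}.
\]
This function is continuously differentiable, and it is analytic or semialgebraic along with $\Phi$. If $\sign(x^k)=\sigma$, then
\[
F(x^k)=F_\sigma(x^k),\qquad R(x^k)=\|\nabla F_\sigma(x^k)\|,
\]
where the gradient is taken in $V_\sigma$.

The accumulation points of the iterates with pattern $\sigma$ form a compact subset of $V_\sigma\setminus\{0\}$ on which $F_\sigma=E$. Cover it by finitely many open neighborhoods given by \eqref{loj}. Do this for every $\sigma$, and take the largest $\theta$ and $C$. For all large $k$ we obtain
\[
|F(x^k)-E|^\theta\le CR(x^k)\le2\beta C\delta_k .
\]
Since $e_k\le|F(x^k)-E|+\beta\delta_k^2$ and $\theta\ge\frac12$, there is $C_1$ with $e_k^\theta\le C_1\delta_k$ for all large $k$.

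If $e_k=0$ for some $k\ge2$, then $\delta_j=0$ for all $j>k$ by \eqref{est2}. Otherwise $\delta_k>0$ for large $k$. Then \eqref{est2} and the concavity of $t^{1-\theta}$ give, with $C_2=4C_1/(\beta-2L)$,
\[
2\delta_{k+1}-\delta_k\le\frac{\delta_{k+1}^2}{\delta_k}\le C_2\,\frac{e_k-e_{k+1}}{e_k^{\theta}}\le\frac{C_2}{1-\theta}\big(e_k^{1-\theta}-e_{k+1}^{1-\theta}\big).
\]
Summing over $k$ shows that $\sum_k\delta_k<\infty$. In both cases $\{y^k\}$ converges, and so does $\{w^k\}$ by \eqref{est1}.
\end{proof}

\section{Proof of Proposition \ref{prop:ex}}\label{appD}

We use the Whitney--Glaeser extension theorem; see \cite{ALM}. Suppose that points $y^k\in\R^2$, vectors $p^k$ and numbers $\psi_k$ satisfy, for all $j$ and $k$,
\begin{equation}\label{whit}
\|p^j-p^k\|\le\eta\|y^j-y^k\|,\qquad|\psi_j-\psi_k-\langle p^j,y^j-y^k\rangle|\le\eta\|y^j-y^k\|^2 .
\end{equation}
Then there is $\psi:\R^2\to\R$ with $\nabla\psi(y^k)=p^k$ whose gradient is $\kappa\eta$-Lipschitz, where $\kappa$ is an absolute constant.

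\begin{proof}
We prescribe the iterates first and then fit $\Phi$ to them.

\emph{The iterates.} Let $B$ be the open disc of radius $4$ about $c=(5,5)$. Let $g=\gamma\tilde h$, where $\tilde h$ is smooth, compactly supported and equal to $h$ on $B$. Fix $\gamma\le1$ so small that $\|\nabla g\|\le\frac14$ and $\|\nabla^2g\|\le\frac14$ everywhere. Then $T=\mathrm{id}-\nabla g$ is a $\frac54$-Lipschitz bijection with a Lipschitz inverse. For $k\ge K$, with $K$ large, define
\begin{gather*}
s^k=c+(1+1/\log k)(\cos\log k,\ \sin\log k),\qquad d^k=s^{k+1}-s^k,\\
x^{k+1}=T^{-1}(s^k+2d^k),\qquad y^k=x^{k+1}-d^k,\qquad z^k=s^k-y^k .
\end{gather*}
With constants independent of $K$, we have $d^k=O(1/k)$, $d^{k+1}-d^k=O(1/k^2)$ and $y^{k+1}-y^k=O(1/k)$. Like $\{s^k\}$, the sequence $\{x^k\}$ is bounded and does not converge.

The definitions give \eqref{zs} and
\[
x^{k+1}+\nabla g(x^{k+1})=y^k-z^k=:q^k,\qquad \|q^k-c\|\le2 .
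\]
Since $1\le h\le\sqrt2$, every minimizer of $\gamma h+\frac12\|\cdot-q^k\|^2$ is within distance $1$ of $q^k$, hence in $B$. It is therefore the unique stationary point of the strongly convex function $g+\frac12\|\cdot-q^k\|^2$, namely $x^{k+1}$. So \eqref{xs} holds.

\emph{The data term.} Put
\[
p^k=z^k+\nabla g(y^k)=-d^k-\int_0^1\nabla^2g(y^k+td^k)\,d^k\,dt,\qquad
\psi_k=\sum_{i=K}^{k-1}\langle p^i,y^{i+1}-y^i\rangle .
\]
The integral formula shows that $p^{k+1}-p^k=O(1/k^2)$. Let $k<j$ and $\mu=1-k/j$. For $k\le i\le j$, both $p^i-p^j$ and $d^i-d^j$ are $O(1/i-1/j)=O(\mu/i)$. Hence
\[
\psi_j-\psi_k-\langle p^j,y^j-y^k\rangle=\sum_{i=k}^{j-1}\langle p^i-p^j,y^{i+1}-y^i\rangle=O(\mu^2/k).
\]
On the other hand, $\log j\ge\log k+\mu$. Comparing the distances of $s^j$ and $s^k$ from $c$, we get
\[
\|y^j-y^k\|\ge\frac45\Big(\frac1{\log k}-\frac1{\log j}\Big)-O(\mu/k)\ge\frac{\mu}{4\log^2k}.
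\]
Thus \eqref{whit} holds for $k<j$ with $\eta=O(\log^4K/K)$. After doubling $\eta$, it also holds for $k>j$.

Take $K$ so large that $\kappa\eta\le\frac18$, and set $\Phi=\psi-g$. Then $L\le\frac38$ and $\nabla\Phi(y^k)=z^k$. With \eqref{zs}, this is the optimality condition of the strongly convex problem \eqref{ys}. If $\nabla\Phi(0)=0$, add a small smooth function supported near the origin to make $\nabla\Phi(0)\ne0$ while keeping $L<\frac12$. The sequence started at $(y^K,z^K)$ then satisfies \eqref{admm} and \eqref{ass}.
\end{proof}

\section{Proof of Proposition \ref{prop:gen}}\label{appE}

\begin{proof}
Necessity is (a) with $\xi=0$. For sufficiency, suppose that $v^k\in\partial f(x^k)$ and $v^k\to0$, but $x^k\notin\M$ along a subsequence. For large $k$, let $p^k$ be a point of $\M$ nearest to $x^k$. Then $p^k\to\bar x$ and $x^k-p^k\in\hat\partial\iota_\M(p^k)$. Along a further subsequence,
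\[
u^k:=(x^k-p^k)/\|x^k-p^k\|\ \to\ u\in N_\M(\bar x)\setminus\{0\}.
\]

Since $f$ is regular at $\bar x$, the nonempty set $\partial f(\bar x)$ is convex and has support function $df(\bar x)$ \cite[Theorem 8.30]{RW}. By (b), $u$ is not orthogonal to this set. As $0$ is in its relative interior, it contains arbitrarily small vectors $\xi$ with $\langle\xi,u\rangle>0$.

Fix such a $\xi$, small enough for (c), and take $\xi^k\in\partial f(p^k)$ with $\xi^k\to\xi$. Adding the inequalities (c) at $(x^k,v^k)$ and $(p^k,\xi^k)$ gives $\langle\xi^k-v^k,u^k\rangle\le\rho\|x^k-p^k\|$. In the limit, $\langle\xi,u\rangle\le0$, a contradiction.
\end{proof}

\end{document}
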